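# Dual Averaging in Zero-Sum Games of Timing: Learning Rates Decide How Ties Are Broken

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what Entropy Dual Averaging (the Hedge algorithm on a continuum) learns in two-player zero-sum games of timing. These are games on the unit square whose payoff is Hölder continuous on either side of the diagonal and may jump across it. Both players can have linear regret in such games. We prove that the average payoff nevertheless converges with probability 1, identify its limit, and describe the limit points of the empirical distributions of play. The result covers learning rates $\kappa_i t^{-\beta}$ with $0<\beta\le 1/2$, logarithmic factors allowed, as well as constant rates tuned to the horizon. Although no tie ever occurs, the limit is governed by an explicit tie-breaking rule that depends on the learning rates. With constant rates, ties are decided by a weighted lottery. With $\beta=1/2$, the players act as though ties were sold in an all-pay auction, and the limit need not be a Nash equilibrium under any tie-breaking rule. This happens in a symmetric silent duel with a unique, strict equilibrium. For decreasing rates, we also characterize the games in which self-play has sublinear regret.

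## 1 Introduction

Most convergence results for learning in zero-sum games rest on one argument: if both players have sublinear regret, their empirical distributions of play approach the set of Nash equilibria (Cesa-Bianchi and Lugosi, 2006). Balandat et al. (2016) carried this argument to compact metric action spaces. They showed that Dual Averaging on probability densities provides the required regret bounds when the payoff is uniformly continuous. Their discussion of static games allows semicontinuous payoffs, and their algorithm is well defined for any bounded measurable payoff.

What does the algorithm learn when the payoff jumps? We answer this question for *games of timing*, the classical family that contains the duels (Karlin, 1959). The simplest example shows why a new argument is needed. Two players each name a number in $(0,1)$, and the smaller number wins. In hindsight either player could have won every round, so after $T$ rounds their regrets add up to $2T$. Under Dual Averaging the two densities race each other toward $0$, and the long-run payoff depends on how the lead is shared in this race.

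We solve this race and use the solution to treat every game of timing with Hölder pieces. In the limit, each player behaves as if they could win all ties at a contested endpoint by paying a toll. The toll is an explicit function of the learning rates and of the masses that the players put on that endpoint. Our main result, Theorem 9, states that play converges to the equilibria of this game with tolls, and that the average payoff converges to a constant. One consequence is that the standard tunings $\sqrt{\log T/T}$ and $\sqrt{\log t/t}$, which have regret bounds of the same order for Hölder rewards, can lead to different limits.

Existing guarantees for discontinuous rewards require the discontinuities to be dispersed, or the opponent's densities to be bounded (Cohen-Addad and Kanade, 2017; Balcan et al., 2018; Haghtalab et al., 2021). A race violates both conditions, because the densities grow faster than any polynomial. Results on solving infinite games by online learning assume a finite Littlestone-type dimension (Hanneke et al., 2021; Assos et al., 2023), which a jump along the diagonal rules out. On the static side, Simon and Zame (1990) introduced the idea that the tie-breaking rule should be part of the solution, and Khan et al. (2026) obtain equilibria in finitely additive strategies. Neither says which outcome a learning process selects. Heymann (2026) shows that the convergence of fictitious play in first-price auctions depends on the tie-breaking rule, which there is given in advance. We know of no earlier result that identifies the limit of Hedge in a class of discontinuous games where its regret is linear.

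Section 2 introduces games of timing and equilibria with tolls. Section 3 bounds the speed of the race and passes to a continuous-time limit. Section 4 contains the convergence results, and Section 5 works out two examples. The proofs are collected in Appendix A.

## 2 Zero-Sum Games of Timing

### 2.1 Preliminaries

Players 1 and 2 choose $s^1,s^2\in[0,1]$ and receive $u(s^1,s^2)$ and $-u(s^1,s^2)$, respectively.

**Assumption 1.** There are $\alpha$-Hölder functions $L,M:[0,1]^2\to\mathbb R$, with $0<\alpha\le1$, such that $u=L$ on $\{s^1<s^2\}$ and $u=M$ on $\{s^1>s^2\}$. On the diagonal, $u$ is measurable and lies between $L$ and $M$.

We impose no monotonicity, and the jump $J(s):=L(s,s)-M(s,s)$ may change sign. Where $J>0$ each player wants to be slightly earlier than the other, and where $J<0$ slightly later.

**Definition 1 (Contested Endpoints).** The endpoint $0$ is *contested* if $J(0)>0$, and the endpoint $1$ is contested if $J(1)<0$. We write $E$ for the set of contested endpoints.

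Let $u_i(s,s')$ be the payoff of player $i$ for playing $s$ when the opponent $-i$ plays $s'$. Let $u_i^+$ and $u_i^-$ agree with $u_i$ off the diagonal and equal, on the diagonal, the larger and the smaller of its two one-sided limits. Thus player $i$ wins all ties under $u_i^+$ and loses them under $u_i^-$. The function $u_i^+$ is upper semicontinuous, and $u_i^+(s,s')=-u_{-i}^-(s',s)$. We extend payoffs bilinearly to finite measures. Then

$$u_1^+(z^1,z^2)+u_2^+(z^2,z^1)=\sum_s |J(s)|\,z^1\{s\}\,z^2\{s\}.\tag{1}$$

Outside $E$, a player can win a tie by an arbitrarily small deviation.

**Lemma 2.** Let $\nu$ be a finite measure, and suppose that $u_i^-(s,\nu)\le c$ for a dense set of $s$. Then $u_i^+(s,\nu)\le c$ for all $s\notin E$, and $u_i^-(e,\nu)\le c$ for $e\in E$. Moreover, $u_i^+(e,\cdot)$ is continuous for $e\in E$.

### 2.2 Equilibria With Tolls

Fix $\kappa_1,\kappa_2>0$ and $\beta\in[0,1/2]$. These will describe the learning rates. For $w=(w^1,w^2)\in[0,\infty)^2$ let

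$$H(w)=\frac{w^1w^2}{w^1+w^2},\qquad \psi_\beta(w)=\min\Bigl\{w^1,\;w^2,\;\frac{H(w)}{1-\beta}\Bigr\},$$

with $H(0)=0$. The function $H$ is continuous, non-decreasing, concave and positively homogeneous, hence superadditive.

For a pair of measures $z=(z^1,z^2)$ and $e\in E$, define the *stake* of player $i$ and the *toll* at $e$ by

$$w_e^i(z)=\kappa_i|J(e)|\,z^{-i}\{e\},\qquad y_e(z)=\psi_\beta(w_e(z)).$$

The stake is the gain from winning the tie at $e$, multiplied by the player's learning rate constant. With $K_e:=\kappa_1\kappa_2|J(e)|$ we have $z^i\{e\}/\kappa_i=w_e^{-i}(z)/K_e$, an identity that we use throughout.

**Definition 3 ($\beta$-Equilibrium).** For a pair $z$ of probability measures, the *perceived payoff* of player $i$ is

$$\pi_i(s;z)=\begin{cases}u_i^-(s,z^{-i}),& s\notin E,\\ u_i^+(e,z^{-i})-y_e(z)/\kappa_i,& s=e\in E.\end{cases}$$

Let $v_i(z)=\int\pi_i(s;z)\,dz^i(s)$. We call $z$ a *$\beta$-equilibrium* if $\pi_i(s;z)\le v_i(z)$ for all $s$ and both $i$.

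The following criterion is convenient for passing to limits, in which atoms can gain mass.

**Lemma 4.** Let $z$ be a pair of probability measures, let $v_1,v_2\in\mathbb R$, let $0\le\omega_e^i\le w_e^i(z)$, and put $y_e=\psi_\beta(\omega_e)$. Suppose that

$$u_i^+(s,z^{-i})\le v_i+\sum_{e\in E}\mathbf 1_{\{s=e\}}\,y_e/\kappa_i\quad\text{for all } s \text{ and } i,\tag{2}$$

$$v_1+v_2\le\sum_{e\in E}\bigl[\omega_e^1\omega_e^2-y_e(\omega_e^1+\omega_e^2)\bigr]/K_e.\tag{3}$$

Then $z$ is a $\beta$-equilibrium with $v_i(z)=v_i$ and $y_e(z)=y_e$. Furthermore, (3) is an equality, (2) is an equality $z^i$-a.e., and $J(s)z^1\{s\}z^2\{s\}=0$ for $s\notin E$. Conversely, every $\beta$-equilibrium satisfies (2) and (3) with $v_i=v_i(z)$ and $\omega_e=w_e(z)$.

**Proposition 5.** Under Assumption 1, a $\beta$-equilibrium exists.

The tolls affect behavior but are not deducted from the actual payoffs, which are described by a second rule. For $\rho\in[0,1]$ let

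$$\sigma_\beta(\rho)=\min\Bigl\{\frac{\rho}{1+\rho},\;(1-\beta)\rho\Bigr\}.\tag{4}$$

For a $\beta$-equilibrium $z$, let $V(z)$ be the expected payoff of player 1 under $z^1\times z^2$ when a tie at $e\in E$ goes to the player with the smaller stake with probability $\sigma_\beta(\min_i w_e^i/\max_i w_e^i)$. By Lemma 4, no other ties matter.

The two extreme cases are familiar. For $\beta=0$, a $\beta$-equilibrium is a Nash equilibrium of the zero-sum game in which player $i$ wins the tie at $e$ with probability $w_e^i/(w_e^1+w_e^2)$. This is an endogenous sharing rule in the sense of Simon and Zame (1990).

For $\beta=1/2$ we have $\psi_\beta(w)=\min(w^1,w^2)$ and $\sigma_\beta(\rho)=\rho/2$. This is the outcome of an all-pay auction with valuations $w^1,w^2$: bidder $i$ earns $w^i-\min(w^1,w^2)$, and the weaker bidder wins with probability $\rho/2$ (Hillman and Riley, 1989; Baye et al., 1996).

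## 3 Dual Averaging Near a Discontinuity

### 3.1 Entropy Dual Averaging

We use the algorithm and the feedback model of Balandat et al. (2016), with Lebesgue reference measure. Let $U_t^i(s)=\sum_{\tau\le t}u_i(s,s_\tau^{-i})$. In round $t$, independently given the past, the players draw their actions $s_t^i$ from the densities

$$x_t^i(s)=\frac{\exp(\kappa_i\eta_tU_{t-1}^i(s))}{\int_0^1\exp(\kappa_i\eta_tU_{t-1}^i(s'))\,ds'}.\tag{5}$$

**Assumption 2.** One of the following holds.

(i) The sequence $(\eta_t)$ is positive and non-increasing, and $t(1-\eta_t/\eta_{t-1})\to\beta\in(0,1/2]$.

(ii) For each horizon $T$, the game is played for $T$ rounds with a constant rate $\eta_t=\eta(T)$, where $\eta(T)\log T\to0$ and $T\eta(T)/\log T\to\infty$. In this case we set $\beta=0$.

Case (i) includes $\eta_t=t^{-\beta}$. With $\beta=1/2$, it also includes the rate $\sqrt{\log t/t}$ (for $t\ge3$) of Balandat et al. In case (ii), our almost sure statements hold for any coupling of the runs with different horizons.

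Let $h(x)=\int x\log x\ge0$, and define

$$G_t^i=\sum_{\tau\le t}u_i(s_\tau^i,s_\tau^{-i}),\qquad \Phi_t^i=\max_x\Bigl\{\langle U_{t-1}^i,x\rangle-\frac{h(x)}{\kappa_i\eta_t}\Bigr\},\qquad D_t^i=\sum_{\tau=2}^t\Bigl(\frac1{\eta_\tau}-\frac1{\eta_{\tau-1}}\Bigr)\frac{h(x_\tau^i)}{\kappa_i}.$$

The maximum is over probability densities and is attained at $x_t^i$.

**Lemma 6.** Almost surely, $\Phi_t^i+D_t^i\le G_t^i+o(T)$ uniformly in $t\le T$.

This is the standard potential inequality for Dual Averaging (see, e.g., Kwon and Mertikopoulos, 2017). The term $D_t^i$ is usually discarded. Here it can grow linearly, and we need to keep it.

### 3.2 An Upper Bound on the Speed of the Race

We measure the progress of the race at $e\in E$ by

$$b_{e,t}=\max_{\tau\le t}\,\max_i\,\log x_\tau^i(e)\ge0.$$

**Theorem 7 (Speed of the Race).** Under Assumptions 1 and 2, the following holds almost surely for all $e\in E$ and $0<\theta<\theta'\le1$. Let $t_1=\lceil\theta T\rceil$ and $t_2=\lceil\theta'T\rceil$. There is an interval $I_e\ni e$ of length at most $T^{-4}\exp(-b_{e,t_1})$ such that the counts $N_e^i=\#\{t\in(t_1,t_2]:s_t^i\in I_e\}$ satisfy

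$$b_{e,t_2}-b_{e,t_1}\le\eta_{t_1}|J(e)|\,H(\kappa_1N_e^2,\;\kappa_2N_e^1)+o(T\eta_T)\tag{6}$$

and $\sum_{t_1<t\le t_2}x_t^i(I_e)=N_e^i+o(T)$.

The idea is as follows. Across a short interval near $e$, each player's log-density drops in proportion to the number of past actions of the opponent in that interval. Each player's own count grows in proportion to their own density. The drop in $x_t^1/\kappa_1+x_t^2/\kappa_2$ is therefore proportional to the expected increment of the *product* of the two counts, and this telescopes in time.

The bound suggests the form of the toll. A race at full speed has $b_{e,t}\approx\sum_{\tau\le t}\eta_\tau H(w)\approx t\eta_tH(w)/(1-\beta)$. The regularizer charges about $b_{e,t}/(\kappa_i\eta_t)$ for playing ahead of all earlier actions, and no player accepts a charge larger than the tie is worth.

### 3.3 The Continuous-Time Limit

**Proposition 8.** Under Assumptions 1 and 2, almost surely every sequence of horizons $T\to\infty$ has a subsequence along which, for all $\theta\in(0,1]$ and $t=\lceil\theta T\rceil$,

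$$\frac1T\sum_{\tau\le t}\delta_{s_\tau^i}\rightharpoonup Z^i(\theta),\quad \frac{G_t^i}T\to G^i(\theta),\quad \frac{D_t^i}T\to D^i(\theta),\quad \frac{b_{e,t}}{T\eta_T}\to B_e(\theta).$$

Put $\Psi^i=G^i-D^i$, $W_e(\theta)=w_e(Z(\theta))$ and $Y_e(\theta)=\theta^{\beta-1}B_e(\theta)$. The functions $D^i$ and $W_e^i$ are non-negative and non-decreasing, $W_e^i$ is Lipschitz, and $Y_e$ is bounded and locally Lipschitz. For all $s$ and $\theta$,

$$u_i^+(s,Z^{-i}(\theta))\le\Psi^i(\theta)+\sum_e\mathbf 1_{\{s=e\}}\min\{\theta Y_e(\theta),W_e^i(\theta)\}/\kappa_i.\tag{7}$$

For almost every $\theta$ there are numbers $f_e^i\in[0,\dot W_e^i(\theta)]$ such that

$$\theta^\beta\dot B_e(\theta)\le H(f_e),\qquad \dot D^i(\theta)\ge\beta\sum_eY_e(\theta)f_e^{-i}/K_e.\tag{8}$$

## 4 Learning in Games of Timing

### 4.1 Convergence of Repeated Play

Let $\hat x_T^i=\frac1T\sum_{t\le T}\delta_{s_t^i}$ be the empirical distribution of play of player $i$, and let $\hat x_T=(\hat x_T^1,\hat x_T^2)$.

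**Theorem 9 (The Limit of Entropy Dual Averaging).** Suppose that Assumptions 1 and 2 hold and that both players follow (5).

(i) All $\beta$-equilibria $z$ have the same payoff $V(z)=:V_\beta$. If $\beta>0$, they also have the same tolls $y_e$ and the same perceived payoffs $v_i$.

(ii) With probability 1, every weak limit point of $(\hat x_T)$ is a $\beta$-equilibrium, and

$$\frac1T\sum_{t=1}^Tu(s_t^1,s_t^2)\to V_\beta .$$

Proposition 8 provides only inequalities. For $\beta>0$, the proof tests them against a $\beta$-equilibrium and finds that they can hold together only if the race runs at exactly the speed predicted by the toll.

The restriction $\beta\le1/2$ is used in this step. We do not determine the limit for $\beta>1/2$, for other regularizers, or for payoffs with several curves of discontinuity, such as the game of Sion and Wolfe (1957).

### 4.2 Regret in Self-Play

Call $z$ a *robust equilibrium* if $\max_su_1^+(s,z^2)+\max_su_2^+(s,z^1)\le0$. Such a pair is a Nash equilibrium however ties are broken. Let $\mathcal R_T^i=\sup_sU_T^i(s)-G_T^i$ be the realized regret of player $i$.

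**Corollary 10.** In the setting of Theorem 9, let $\beta>0$ and $\bar y=\max_{e\in E}y_e$, with $\bar y=0$ if $E=\emptyset$. Almost surely, $\mathcal R_T^i/T$ converges to a constant in $[(1-\beta)\bar y/\kappa_i,\;\bar y/\kappa_i]$. Moreover, $\bar y=0$ if and only if the game has a robust equilibrium, and in that case the $\beta$-equilibria are exactly the robust equilibria.

Thus either both players have sublinear regret or both have linear regret, and which case occurs does not depend on $\kappa_1$, $\kappa_2$ or $\beta\in(0,1/2]$. In particular, Dual Averaging learns Nash equilibria in every game of timing without a contested endpoint, however large the jumps in the interior.

When the endpoints are available as actions, the race can be avoided by changing the reference measure.

**Proposition 11.** Let Assumptions 1 and 2 hold, and replace Lebesgue measure $\lambda$ in (5) by $\frac13(\lambda+\delta_0+\delta_1)$. Then, almost surely, every weak limit point of $(\hat x_T)$ is a Nash equilibrium of $u$, and the average payoff converges to the value of $u$.

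## 5 Examples

### 5.1 A Game Without a Value

Let $u(s^1,s^2)=\operatorname{sign}(s^2-s^1)$. On the open interval this game has lower value $-1$ and upper value $1$. The algorithm never plays an endpoint, so Theorem 9 applies all the same. Here $E=\{0\}$, and $(\delta_0,\delta_0)$ is a $\beta$-equilibrium with stakes $w^i=2\kappa_i$. For $\kappa_1\ge\kappa_2$, the average payoff therefore converges almost surely to

$$V_\beta=\max\Bigl\{\frac{\kappa_1-\kappa_2}{\kappa_1+\kappa_2},\;\;1-2(1-\beta)\frac{\kappa_2}{\kappa_1}\Bigr\}.$$

A player whose learning rate is twice the opponent's wins two thirds of the rounds if $\beta\le1/3$, and three quarters of them if $\beta=1/2$.

### 5.2 A Game Whose Strict Equilibrium Is Not Learned

In the symmetric silent duel, each player chooses the accuracy $s\in[a,1]$ at which to fire a single shot, and

$$u(s^1,s^2)=s^1-s^2+s^1s^2\operatorname{sign}(s^2-s^1).$$

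After rescaling the interval this is a game of timing. Its jump at accuracy $s$ is $2s^2$. If $a=0$ there is no contested endpoint, and play converges to the classical equilibrium, which has density $1/(4s^3)$ on $[1/3,1]$ (Karlin, 1959).

Now let $1/2<a<1$. Since $u(s,a)\le1-2a<0$ for $s>a$, firing at once is a strict Nash equilibrium, and it is the only equilibrium.

**Proposition 12.** Let $1/2<a<1$ and $\kappa_1=\kappa_2=1$. Under Assumption 2 with $\beta=0$, both empirical distributions converge weakly to $\delta_a$ almost surely. With $\beta=1/2$, they converge almost surely to

$$z^*=\frac{3a-1}{a(1+a)}\,\delta_a+\frac{2a(1-a)}{(1+a)^2}\,\frac{ds}{s^3}.$$

The pair $(z^*,z^*)$ is not a Nash equilibrium for any choice of $u$ on the diagonal.

For $a=3/5$, players who use the rate $\sqrt{\log T/T}$ learn to fire at once. Players who use $\sqrt{\log t/t}$ hold their fire in one sixth of the rounds in the long run.

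## Appendix A. Proofs of the Results in the Main Part

We use the following consequences of Assumption 2:

- $\eta_{\lceil\theta T\rceil}/\eta_T\to\theta^{-\beta}$ locally uniformly in $\theta\in(0,1]$;
- $\eta_T\log T\to0$, $\;T\eta_T/\log T\to\infty$, and $\sum_{t\le T}\eta_t=o(T)$;
- $\tau\eta_\tau\le Ct\eta_t$ for $\tau\le t\le T$.

They are immediate in case (ii). In case (i) they follow from $\log(\eta_{t-1}/\eta_t)=(\beta+o(1))/t$. Since $\log x_\tau^i\le2\kappa_i\|u\|_\infty\tau\eta_\tau$, there is a constant $C_0$ with

$$b_{e,t}\le C_0\,t\eta_t.\tag{9}$$

### Proof of Lemma 2

Let $s'\ne s$ tend to $s$ from one side, within the dense set. Then $u_i^-(s',\cdot)$ converges pointwise and boundedly to $u_i^+(s,\cdot)$ or to $u_i^-(s,\cdot)$, according to whether that side wins or loses the tie at $s$. At an interior point both sides are available. At an endpoint, the only available side gives $u_i^-$ if the endpoint is contested, and $u_i^+$ otherwise. Dominated convergence proves the first claim.

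An opponent who approaches $e\in E$ does so from the losing side. Hence $u_i(e,s')\to u_i^+(e,e)$ as $s'\to e$, which proves the second claim. ∎

### Proof of Lemma 4

Write $w=w(z)$. Integrate (2) against $z^i$, sum over $i$, and use (1). This gives

$$\sum_{s\notin E}|J(s)|z^1\{s\}z^2\{s\}+\sum_e\frac{(w_e^1-y_e)(w_e^2-y_e)-y_e^2}{K_e}\le v_1+v_2.$$

By (3), the right side is at most $\sum_e[(\omega_e^1-y_e)(\omega_e^2-y_e)-y_e^2]/K_e$. Since $w_e^i\ge\omega_e^i\ge y_e$, equality holds throughout. Thus the first sum vanishes, (3) is an equality, (2) is an equality $z^i$-a.e., and

$$(w_e^1-y_e)(w_e^2-y_e)=(\omega_e^1-y_e)(\omega_e^2-y_e).$$

If this product is positive, then $w_e=\omega_e$. If it is zero, then $y_e=\psi_\beta(\omega_e)\le\psi_\beta(w_e)\le\min_iw_e^i=y_e$. In both cases $y_e(z)=y_e$. Hence $\pi_i(\cdot;z)\le v_i$, with equality $z^i$-a.e.

Conversely, let $z$ be a $\beta$-equilibrium. Then (2) holds on $E$ by definition, and off $E$ by Lemma 2. By (1), every pair $z$ of probability measures satisfies

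$$v_1(z)+v_2(z)=\sum_e\frac{w_e^1w_e^2-y_e(w_e^1+w_e^2)}{K_e}-\sum_{s\notin E}|J(s)|z^1\{s\}z^2\{s\},\tag{10}$$

where $w_e=w_e(z)$ and $y_e=y_e(z)$. This gives (3). ∎

### Proof of Proposition 5

We approximate by finite games, as do Simon and Zame (1990). Let $A^1,A^2$ be disjoint countable dense subsets of $(0,1)$, and let $A_n^i$ consist of $E$ and the first $n$ points of $A^i$. On pairs $z$ with $z^i$ supported in $A_n^i$, each map $z\mapsto\pi_i(s;z)$ is continuous. Kakutani's theorem gives such a pair $z_n$ with $\pi_i(s;z_n)\le v_i(z_n)$ for all $s\in A_n^i$. For $z_n$, the last sum in (10) is zero.

Pass to a subsequence with $z_n\rightharpoonup z$, $v_i(z_n)\to v_i$ and $w_e(z_n)\to\omega_e$. The portmanteau theorem gives $\omega_e\le w_e(z)$, and (10) gives (3). By lower semicontinuity, $u_i^-(s,z^{-i})\le v_i$ for $s\in A^i$, so (2) holds off $E$ by Lemma 2. It holds on $E$ because $u_i^+(e,\cdot)$ is continuous. Lemma 4 completes the proof. ∎

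### Proof of Lemma 6

We drop the index $i$ where no confusion can arise. Since $\Phi_t=(\kappa\eta_t)^{-1}\log\int e^{\kappa\eta_tU_{t-1}}$, Hoeffding's lemma gives

$$\begin{aligned}\Phi_{t+1}+D_{t+1}-D_t&=\langle U_t,x_{t+1}\rangle-\frac{h(x_{t+1})}{\kappa\eta_t}\le\frac1{\kappa\eta_t}\log\int e^{\kappa\eta_tU_t}\\&\le\Phi_t+u_i(x_t^i,s_t^{-i})+\tfrac12\kappa\eta_t\|u\|_\infty^2.\end{aligned}$$

Sum over $t$, using $\Phi_1=D_1=0$. The terms $u_i(x_t^i,s_t^{-i})-u_i(s_t^i,s_t^{-i})$ are bounded martingale differences. By the Azuma–Hoeffding inequality, their partial sums up to $T$ are $O(\sqrt{T\log T})$ with probability $1-O(T^{-2})$. The Borel–Cantelli lemma completes the proof. ∎

### Proof of Theorem 7

By reflection we may take $e=0$. Write $J=J(0)>0$, $b_t=b_{0,t}$ and $r_T=T^{-4/\alpha}$. Let $n_t^i(I)$ be the number of actions of player $i$ in $I$ up to round $t$.

Let $0\le r<r'\le r_T$ be points that have not been played. A past action of the opponent contributes $J+O(T^{-4})$ to $U_{t-1}^i(r)-U_{t-1}^i(r')$ if it lies between $r$ and $r'$, and $O(T^{-4})$ otherwise. Hence, for $t\le T$,

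$$\log x_t^i(r)-\log x_t^i(r')=\kappa_i\eta_tJ\,n_{t-1}^{-i}([r,r'])+O(T^{-3}).\tag{11}$$

Since $x_t^i$ integrates to one, it follows that for large $T$ and all such $r>0$,

$$x_t^i(r)\le2\min\{x_t^i(0),\,1/r\}.\tag{12}$$

**Step 1: a good event.** Form a grid from $0$ and the points $r_T(1+T^{-5})^{-j}$, $j\ge0$, stopping at the first one below $r_T\exp(-C_0T\eta_T)$. It has $O(T^6)$ points, and almost surely none of them is played. Let

$$k=\bigl\lceil\sqrt{\log T/\eta_T}\,\bigr\rceil,\qquad \epsilon=\sqrt{\log T/k}.$$

Then $\epsilon\to0$, $k\eta_T\to0$ and $k=o(T)$. We claim that the following hold with probability $1-O(T^{-3})$.

(a) $s_t^i>r_T\exp(-b_t)$ for all $t\le T$ and both $i$.

(b) At most one of the $2T$ actions lies between any two consecutive grid points.

(c) Let $I$ be any interval with endpoints in the grid, and let $i\in\{1,2\}$. Let $(\xi_t)$ be either of the sequences $\mathbf 1_{\{s_t^i\in I\}}$ and $\min\{1,n_{t-1}^{-i}(I)/k\}\mathbf 1_{\{s_t^i\in I\}}$, and let $\bar\xi_t$ be the conditional mean of $\xi_t$ given the past. Then for all $t\le T$,

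$$\Bigl|\sum_{\tau\le t}(\xi_\tau-\bar\xi_\tau)\Bigr|\le\epsilon\sum_{\tau\le t}\bar\xi_\tau+15\epsilon k.$$

For (a), note that $b_t$ is determined before round $t$. By (12), each action violates (a) with conditional probability at most $2r_T\le2T^{-4}$.

For (b), the first gap of the grid is empty by (a) and (9). By (12), every other gap has conditional probability at most $2T^{-5}$. A union bound over pairs of actions gives the claim.

For (c), the bound $e^x\le1+x+x^2$ for $|x|\le1$ shows that $\exp\bigl(\pm\epsilon\sum(\xi_\tau-\bar\xi_\tau)-\epsilon^2\sum\bar\xi_\tau\bigr)$ is a supermartingale. By the maximal inequality, each of the $O(T^{12})$ statements fails with probability at most $2T^{-15}$.

By the Borel–Cantelli lemma, almost surely (a)–(c) hold for all large $T$. The rest of the proof is deterministic.

**Step 2: one cell.** Let $r_0$ be the largest grid point not exceeding $r_T\exp(-b_{t_1})$, and let $I_e=[0,r_0]$. Then $r_0\ge\frac12r_T\exp(-b_{t_1})$. The last assertion of the theorem follows from (c).

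By (a), no action falls in $I_e$ up to round $t_1$. By (b), we can cut $I_e$ at grid points into cells that each contain exactly $k$ actions from rounds up to $t_2$, except for at most one cell that contains fewer. Define

$$\Lambda(r)=\sum_{t\le t_2}\bigl(x_t^1(r)/\kappa_1+x_t^2(r)/\kappa_2\bigr).$$

Consider a cell $I=[r,r']$, and write $n_t^i=n_t^i(I)$ and $n^i=n_{t_2}^i$. All error terms below are uniform over the cells. For every $t\le t_2$ we have $\eta_tn_{t-1}^i\le\eta_{t_1}n_{t-1}^i\le\eta_{t_1}k=o(1)$. So (11) gives

$$|I|\,x_t^i(r)=(1+o(1))\,x_t^i(I),\qquad \log\bigl(\Lambda(r)/\Lambda(r')\bigr)=o(1).$$

Now suppose that $n^1+n^2=k$. By (c),

$$|I|\,\Lambda(r)=(1+o(1))\,(n^1/\kappa_1+n^2/\kappa_2).\tag{13}$$

From (11) and $1-e^{-x}\le x$,

$$|I|\bigl(\Lambda(r)-\Lambda(r')\bigr)\le(1+o(1))\,\eta_{t_1}J\sum_{t\le t_2}\bigl(n_{t-1}^2x_t^1(I)+n_{t-1}^1x_t^2(I)\bigr)+O(T^{-3}k).$$

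By (c), the sum equals

$$\sum_{t\le t_2}\bigl(n_{t-1}^2(n_t^1-n_{t-1}^1)+n_{t-1}^1(n_t^2-n_{t-1}^2)\bigr)+o(k^2),$$

which is at most $n^1n^2+o(k^2)$. Divide by (13), and use $\eta_{t_1}k\to0$ to pass to logarithms. Since $n^1n^2/(n^1/\kappa_1+n^2/\kappa_2)=H(\kappa_1n^2,\kappa_2n^1)$, we obtain

$$\log\Lambda(r)-\log\Lambda(r')\le\eta_{t_1}J\,H(\kappa_1n^2,\kappa_2n^1)+o(\eta_Tk).$$

**Step 3: summation.** There are at most $2T/k$ cells with $k$ actions, and $H$ is superadditive. Therefore

$$\log\Lambda(0)-\log\Lambda(r_0)\le\eta_{t_1}J\,H(\kappa_1N_e^2,\kappa_2N_e^1)+o(T\eta_T).$$

By definition, $\log\Lambda(0)\ge b_{t_2}-O(1)$. By (12), $\log\Lambda(r_0)\le b_{t_1}+O(\log T)$. As $\log T=o(T\eta_T)$, this proves (6). ∎

### Proof of Proposition 8

We work on the almost sure events of Lemma 6 and Theorem 7. Up to errors $O(1/T)$, the rescaled measures and payoffs are uniformly Lipschitz in $\theta$. The rescaled $D^i$ and $b_e$ are monotone, and they are bounded by Lemma 6 and (9). The Arzelà–Ascoli and Helly theorems provide the subsequence. The measure $Z^i(\theta')-Z^i(\theta)$ is non-negative and has mass $\theta'-\theta$, so $W_e^i$ is non-decreasing and Lipschitz. By (9), $Y_e\le C_0$.

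*Proof of (7).* Let $x$ be the uniform density on a fixed interval. Then $\Phi_t^i\ge\langle U_{t-1}^i,x\rangle-o(T)$, and $u_i(x,\cdot)$ is continuous. Lemma 6 gives $u_i(x,Z^{-i}(\theta))\le\Psi^i(\theta)$. Every interval therefore contains a point $s$ with $u_i^-(s,Z^{-i}(\theta))\le\Psi^i(\theta)$. Lemma 2 now gives (7) off $E$. It also gives the bound involving $W_e^i$ on $E$, because $u_i^+(e,Z^{-i})-u_i^-(e,Z^{-i})=W_e^i/\kappa_i$.

For the remaining bound, (5) gives

$$U_{t-1}^i(e)=\Phi_t^i+\frac{\log x_t^i(e)}{\kappa_i\eta_t}\le\Phi_t^i+\frac{b_{e,t}}{\kappa_i\eta_t}.$$

Since $e$ is never played and $u_i^+(e,\cdot)$ is continuous, $U_{t-1}^i(e)/T\to u_i^+(e,Z^{-i}(\theta))$. Also $b_{e,t}/(T\eta_t)\to\theta Y_e(\theta)$.

*Proof of (8).* Fix $\theta<\theta'$, apply Theorem 7, and let $F_e^i$ be the limit of $\kappa_i|J(e)|N_e^{-i}/T$ along a further subsequence. Since $I_e$ shrinks to $e$, we have $0\le F_e^i\le W_e^i(\theta')-W_e^i(\theta)$. From (6),

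$$\theta^\beta\bigl(B_e(\theta')-B_e(\theta)\bigr)\le H(F_e).\tag{14}$$

In particular, $B_e$ and $Y_e$ are locally Lipschitz.

Apply the inequality $h(x)\ge\langle g,x\rangle-\log\int e^g$ with $g=\sum_eb_{e,t_1}\mathbf 1_{I_e}$. This gives $h(x)\ge\sum_eb_{e,t_1}x(I_e)-\log3$. If $\beta>0$, then for $t\in(t_1,t_2]$,

$$\frac1{\eta_t}-\frac1{\eta_{t-1}}=\frac{\beta+o(1)}{t\eta_t}\ge\frac{\beta(\theta')^{\beta-1}+o(1)}{T\eta_T}.$$

Summing over these $t$ and passing to the limit, we get

$$D^i(\theta')-D^i(\theta)\ge\beta(\theta')^{\beta-1}\sum_eB_e(\theta)F_e^{-i}/K_e.\tag{15}$$

For $\beta=0$ this inequality is trivial.

Finally, let $\theta$ be a point at which all of $B_e$, $W_e^i$ and $D^i$ are differentiable. Divide (14) and (15) by $\theta'-\theta$, and let $\theta'\downarrow\theta$ along a sequence on which each $F_e^i/(\theta'-\theta)$ converges. The limits $f_e^i$ satisfy (8). ∎

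### Proof of Theorem 9

Fix any $\beta$-equilibrium $z$, with stakes $w_e$, tolls $y_e$ and perceived payoffs $v_i$. Fix also any limit from Proposition 8. We show that $Z(1)$ is a $\beta$-equilibrium and that $G^1(1)=V(z)$. For $\beta>0$ we also show that $Y_e(1)=y_e$ and $\Psi^i(1)=v_i$. Since the equilibrium and the limit are chosen independently of each other, this proves both parts of the theorem. We often omit the subscript $e$.

**Step 1: effective stakes.** If $\beta>0$, let $\omega^i=\min\{w^i,\frac{1-\beta}\beta w^{-i}\}$. If $\beta=0$, let $\omega=w$. Put $\Sigma=\omega^1+\omega^2$. We claim that

$$y\le\omega^i\le w^i,\qquad H(\omega)=(1-\beta)y,\qquad w^1w^2-y(w^1+w^2)=\omega^1\omega^2-y\Sigma=-\beta y\Sigma.\tag{16}$$

If $\omega=w$, then $w^i\le(1-\beta)(w^1+w^2)$ for both $i$. Hence $y=H(w)/(1-\beta)$, and (16) follows. Otherwise, say $\omega^1<w^1$. As $\beta\le1/2$, we have $\omega^2=w^2\le\omega^1$ and $H(w)\ge H(\omega)=(1-\beta)w^2$. So $y=w^2$, and (16) follows again.

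In particular, $\psi_\beta(\omega)=y$. By Lemma 4,

$$v_1+v_2=\sum_e(\omega^1\omega^2-y\Sigma)/K=-\beta\sum_ey\Sigma/K.\tag{17}$$

Define $V^i=v_i+\beta\sum_ey\,\omega^{-i}/K$. Then $V^1+V^2=0$. We check that $V^1=V(z)$. We have

$$V^i=u_i^-(z^i,z^{-i})+\sum_e p^i\,|J(e)|z^1\{e\}z^2\{e\},\qquad p^i=\frac{(w^i-y)w^{-i}+\beta y\,\omega^{-i}}{w^1w^2},$$

where the sum is over the endpoints with $w^1w^2>0$. By (16), $p^1+p^2=1$. If $w^i\ge w^{-i}$, then $\omega^{-i}=w^{-i}$, so that $p^{-i}=1-p^i=(1-\beta)y/w^i=\sigma_\beta(w^{-i}/w^i)$. This is the rule (4).

We record one more inequality. Let $Z$ be any pair of measures, each of mass $\theta$. Integrating $\pi_{-i}(\cdot;z)\le v_{-i}$ against $Z^{-i}$ gives

$$u_i^+(z^i,Z^{-i})\ge-\theta v_{-i}+\sum_e(w^{-i}-y)\,w^i(Z)/K.\tag{18}$$

**Step 2: the case $\beta=0$.** Here $D^i=0$ and $\psi_0=H$. By (8) and Jensen's inequality, $Y_e(1)=B_e(1)\le H(W_e(1))$. Together with (7), this shows that $\tilde z=Z(1)$ satisfies (2) with its own stakes $\tilde w=W(1)$, tolls $\tilde y=H(\tilde w)$, and $\tilde v_i=G^i(1)$. Both sides of (3) are zero. By Lemma 4, $\tilde z$ is a $0$-equilibrium.

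Integrate (2) for $\tilde z$ against $z^i$, and use (18) and $v_1+v_2=0$. This gives

$$\tilde v_i-v_i\ge\sum_e\Delta^i/K,\qquad \Delta^i=(w^{-i}-y)\tilde w^i-\tilde y\,w^{-i}.$$

If $w=0$ or $\tilde w=0$, then $\Delta^i=0$. Otherwise

$$\Delta^i=\frac{w^{-i}\tilde w^i\,(w^{-i}\tilde w^i-w^i\tilde w^{-i})}{(w^1+w^2)(\tilde w^1+\tilde w^2)},\qquad \Delta^1+\Delta^2=\frac{(w^2\tilde w^1-w^1\tilde w^2)^2}{(w^1+w^2)(\tilde w^1+\tilde w^2)}.$$

Since $\sum_i(\tilde v_i-v_i)=0$, each of these squares vanishes, and so does each $\Delta^i$. Hence $\tilde v_i\ge v_i$ for both players, which forces $G^1(1)=v_1=V(z)$.

From now on $\beta>0$.

**Step 3: an integral inequality for $Y$.** Let $\gamma^i=\omega^i-y\ge0$. Integrate (7) against $z^i$, using

$$w^{-i}\min\{\theta Y,W^i\}\le\omega^{-i}\theta Y+(w^{-i}-\omega^{-i})W^i.$$

Combined with (18), this gives

$$\Psi^i(\theta)\ge-\theta v_{-i}+\sum_e\bigl[\gamma^{-i}W^i(\theta)-\omega^{-i}\theta Y(\theta)\bigr]/K.\tag{19}$$

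Sum over $i$, and use $\Psi^1+\Psi^2=-D^1-D^2$ and (17). We find that

$$\Gamma(\theta):=D^1(\theta)+D^2(\theta)+\sum_e\frac{\gamma^2W^1(\theta)+\gamma^1W^2(\theta)}K\le\theta\sum_e\frac{\omega^1\omega^2+\Sigma\,(Y(\theta)-y)}K.\tag{20}$$

Define

$$q(Y)=\Bigl(\sqrt{\gamma^1+\beta Y}+\sqrt{\gamma^2+\beta Y}\Bigr)^2,\qquad Q(Y)=\int_y^Yq.$$

By (8) and the Cauchy–Schwarz inequality, for almost every $\theta$,

$$\dot\Gamma\ge\sum_e\frac{(\gamma^2+\beta Y)f^1+(\gamma^1+\beta Y)f^2}K\ge\sum_e\frac{q(Y)H(f)}K\ge\sum_e\frac{q(Y)\,\theta^\beta\dot B}K.\tag{21}$$

The function $\Gamma$ is non-negative and non-decreasing, so $\Gamma(\theta)\ge\int_0^\theta\dot\Gamma$. Moreover, $\theta^\beta\dot B=\theta\dot Y+(1-\beta)Y$. Integrate (21) by parts, noting that the boundary term at $0$ vanishes because $Y$ is bounded. Comparison with (20) gives

$$\sum_e\frac1K\Bigl[\theta\,\mathcal A(Y(\theta))+\int_0^\theta\mathcal C(Y(\tau))\,d\tau\Bigr]\le0,\tag{22}$$

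where

$$\mathcal A(Y)=Q(Y)-\Sigma\,(Y-y),\qquad \mathcal C(Y)=(1-\beta)Yq(Y)-Q(Y)-\omega^1\omega^2.$$

**Step 4: both terms are non-negative.** If $y=0$, then $\omega=0$. In this case $\mathcal A(Y)=2\beta Y^2$ and $\mathcal C(Y)=2\beta(1-2\beta)Y^2\ge0$.

If $y>0$, then (16) gives

$$\gamma^i+\beta y=\omega^i-H(\omega)=(\omega^i)^2/\Sigma,\tag{23}$$

so that $q(y)=\Sigma$. Since $q$ is strictly increasing, $\mathcal A(Y)>0$ for $Y\ne y$. Next, $\mathcal C(y)=0$, and for $Y>0$,

$$\mathcal C'(Y)=\beta q(Y)\Bigl[\frac{(1-\beta)Y}{\sqrt{(\gamma^1+\beta Y)(\gamma^2+\beta Y)}}-1\Bigr].$$

The bracket is non-decreasing because $\gamma^i\ge0$, and it vanishes at $y$ by (23) and (16). Hence $\mathcal C\ge0$.

It now follows from (22) that $Y_e(\theta)=y_e$ for all $e$ and $\theta$.

**Step 5: identifying the limit.** With $Y\equiv y$, the right side of (21) equals $\sum_e\omega^1\omega^2/K$. Its integral over $(0,\theta]$ is the right side of (20). All inequalities in (21) are therefore equalities almost everywhere.

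Consider an endpoint with $y>0$. By (23), equality in the Cauchy–Schwarz inequality means that $f$ is proportional to $\omega$. The last equality in (21) gives $H(f)=(1-\beta)y=H(\omega)$. So $f=\omega$ almost everywhere. Integrating $\dot W^i\ge f^i$ and the second inequality in (8), we obtain

$$W^i(1)\ge\omega^i,\qquad D^i(1)\ge\beta\sum_ey\,\omega^{-i}/K.$$

Endpoints with $y=0$ have $\omega=0$ and need no argument. Now (19) and (17) give

$$\Psi^i(1)\ge-v_{-i}+\sum_e(\omega^1\omega^2-y\Sigma)/K=v_i.$$

Hence $G^i(1)=\Psi^i(1)+D^i(1)\ge V^i$ for both players. Both sides sum to zero over $i$, so $G^i(1)=V^i$ and $\Psi^i(1)=v_i$.

Finally, (7) at $\theta=1$ and (17) are the hypotheses (2) and (3) for the pair $Z(1)$, with $\omega\le W(1)$. By Lemma 4, $Z(1)$ is a $\beta$-equilibrium. ∎

### Proof of Corollary 10

Let $\hat x_T\rightharpoonup z$ along a subsequence. Since $u_i\le u_i^+$ and $u_i^+$ is upper semicontinuous,

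$$\limsup_T\,\sup_sU_T^i(s)/T\le\max_su_i^+(s,z^{-i}).$$

On the other hand, $U_T^i(s)/T\to u_i^+(s,z^{-i})$ whenever $s\in E$ or $s$ is not an atom of $z^{-i}$. By Lemma 2, $\sup_sU_T^i(s)/T$ therefore converges to $\max_su_i^+(s,z^{-i})$.

This maximum equals $v_i+\bar y/\kappa_i$, because (2) is an equality $z^i$-a.e. and $y_e>0$ implies $z^i\{e\}>0$. Thus

$$\mathcal R_T^i/T\to\bar y/\kappa_i-(V^i-v_i),$$

which does not depend on $z$. The bounds on this limit follow from $0\le V^i-v_i\le\beta\sum_ey_ez^i\{e\}/\kappa_i\le\beta\bar y/\kappa_i$.

By Lemma 4 with $\omega=0$, a robust equilibrium is a $\beta$-equilibrium with zero tolls. Conversely, if all tolls vanish then $w_e^1w_e^2=0$, and (2) and (3) say that the equilibrium is robust. By Theorem 9(i), all $\beta$-equilibria have the same tolls. ∎

### Proof of Proposition 11

The proof of Lemma 6 applies to any reference probability measure. Let $(z,g_1,g_2)$ be a limit point of $(\hat x_T,G_T^1/T,G_T^2/T)$. As in the proof of (7), $u_i(s,z^{-i})\le u_i^+(s,z^{-i})\le g_i$ for $s\notin E$.

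For $e\in E$, the atom of the reference measure gives $U_{T-1}^i(e)\le\Phi_T^i+(\log3)/(\kappa_i\eta_T)$. The function $u_i(e,\cdot)$ is lower semicontinuous by Lemma 2, so $u_i(e,z^{-i})\le g_i$ as well. Since $g_1+g_2=0$, the pair $z$ is a Nash equilibrium and $g_1$ is the value. ∎

### Proof of Proposition 12

The game is symmetric, so we omit the player index on payoffs. Here $E=\{a\}$.

Let $\beta=0$. The pair $(\delta_a,\delta_a)$ is a $0$-equilibrium with $v_i=0$, so by Theorem 9 every $0$-equilibrium $z$ has $v_i=0$. Assume without loss of generality that $w^1\ge w^2$. Then $y\le w^1/2$, and

$$u(a,z^2)=u^+(a,z^2)-w^1/2\le\pi_1(a;z)\le0.$$

As $u(a,s)>0$ for $s>a$, this forces $z^2=\delta_a$. Then $\pi_1(s;z)<0$ for $s>a$, so $z^1=\delta_a$.

Let $\beta=1/2$. For a probability measure $\nu$ with mean $m$, put $\Theta(s)=\int_{(s,1]}s'\,d\nu(s')$. Then

$$u^-(s,\nu)=-m+s\,(1-m+2\Theta(s)),\qquad u^+(a,\nu)=a-(1-a)m,\qquad \int_a^1\frac{a\,\Theta(s)}{s^2}\,ds=m-a.\tag{24}$$

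Let $c=4a(1-a)/(1+a)^2$. The measure $z^*$ has mass one, $m=1-c$ and $\Theta(s)=\frac c2(1/s-1)$. Hence, for all $s\in[a,1]$,

$$u^-(s,z^*)=2c-1=-\Bigl(\frac{3a-1}{1+a}\Bigr)^2<0.$$

At $(z^*,z^*)$ the toll equals both stakes, so the perceived payoff is this constant. Thus $(z^*,z^*)$ is a $\frac12$-equilibrium with a positive toll.

Any other $\frac12$-equilibrium $z$ has the same toll and the same perceived payoffs. Both $z^i$ therefore have an atom at $a$, and $u^+(a,z^i)=u^+(a,z^*)$. By (24), $z^i$ has the same mean as $z^*$. The inequality $u^-(s,z^i)\le2c-1$ then shows that the function $\Theta$ of $z^i$ is at most that of $z^*$. By the last identity in (24) and right-continuity, the two functions coincide, so $z^i=z^*$. Theorem 9 now gives both convergence statements.

If $(z^*,z^*)$ were a Nash equilibrium for some choice of $u$ on the diagonal, each player's expected payoff would equal the payoff of the actions in $(a,1)$, which is $2c-1<0$. This is impossible in a zero-sum game. ∎
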